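# Spectral bandits under arbitrary smoothness penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spectral bandit problem, the arms are the nodes of a graph and the mean reward has a small Laplacian quadratic form. Kocák et al. (2020) bound the regret by $\sqrt{dT}$ times logarithmic factors, where $d$ is an effective dimension, and give a lower bound on unions of cliques. We replace the quadratic form by an arbitrary nondecreasing penalty, convex or not, and determine the minimax regret up to a universal constant, for every graph and every horizon. The graph may contain wrong edges or be hidden from the learner. Only the time average of the rewards has to be smooth, and the noise needs only a bounded variance. The role of $d$ is taken by a fractional covering number. For total variation and every $p$-Laplacian penalty, we show that this number is equivalent to a packing number of the graph, with constants independent of $p$. In the original quadratic setting, our bound removes the dependence on $\log N$, where $N$ is the number of nodes, and a further factor $\sqrt{\log T}$.

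## 1 Introduction

A function on a graph is *smooth* when it changes little across edges. Smoothness lets a recommender learn about many items from a few ratings, and lets an advertiser find a receptive part of a social network without contacting everyone. In both cases the number of rounds $T$ can be far smaller than the number of nodes $N$.

Kocák, Munos, Kveton, Agrawal, and Valko (2020) measure smoothness by a weighted sum of squared differences. This turns the problem into a linear bandit in the Laplacian eigenbasis, with an effective dimension $d$. Their SpectralUCB and SpectralTS have regret $\widetilde O(d\sqrt T)$, and their SpectralEliminator has regret $\widetilde O(\sqrt{dT\log N})$. They also prove a lower bound $\Omega(\sqrt{dT})$ on a disjoint union of cliques.

The square is essential to that analysis, but it often describes the rewards poorly. Preferences may jump between communities, which suggests total variation. A few edges may join unrelated items, which suggests a capped, nonconvex penalty. The learner may also be unsure of the graph. Enclosing such a class in a Laplacian ball can cost a power of $T$ (Section 7).

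We treat all these assumptions together. We use only one property of the class: it is preserved by 1-Lipschitz transformations of the reward scale that fix zero. Let $1/\kappa(\varepsilon)$ be the largest probability with which a random node can be guaranteed to be $\varepsilon$-optimal. Our results are as follows.

1. For every such class, the minimax regret is within universal constant factors of
$$\inf_{\varepsilon>0}\Big\{\varepsilon T+\sigma\sqrt{(\kappa(\varepsilon)-1)T}\Big\},$$
where $\sigma^2$ bounds the second moment of the rewards (Theorem 8).
2. For total variation, Huber, and $p$-Laplacian penalties, $\kappa$ can be replaced by a packing number in an explicit metric, on every graph (Theorem 5). This fails for some other convex penalties.
3. In the quadratic setting, we improve the high-probability bound of Kocák et al. under weaker assumptions (Corollary 10).

## 2 Setting

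Let $\mathcal V$ be a set of $N$ nodes, and let $\mathcal F\subseteq[-1,1]^{\mathcal V}$ be a nonempty class known to the learner. Before the game, the environment fixes mean rewards $f_1,\dots,f_T:\mathcal V\to[-1,1]$ such that
$$\bar f=\frac1T\sum_{t=1}^Tf_t\in\mathcal F .$$
The problem is *stationary* if all $f_t$ are equal.

In round $t$, the learner picks a node $a_t$ and observes $r_t=f_t(a_t)+\xi_t$. Given the past and the learner's choices, $\xi_t$ has mean zero and variance at most $R^2$. We put $\sigma=\sqrt{1+R^2}$. The regret and the minimax regret are
$$R_T=T\max_v\bar f(v)-\sum_{t=1}^Tf_t(a_t),\qquad \mathrm{Reg}_T(\mathcal F)=\inf_{\text{learner}}\ \sup_{\text{environment}}\mathbb E[R_T].$$

Kocák et al. study the stationary problem with $R$-sub-Gaussian noise and
$$f^{\mathsf T}(\mathcal L+\lambda I)f\le C^2, \tag{1}$$
where $\mathcal L$ is the Laplacian of a graph with weights $w_{uv}$ and $\lambda>0$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\mathcal L+\lambda I$, and let $K$ be the number of components. Their effective dimension is the least integer $d$ such that
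$$\gamma:=d\log\Big(1+\frac T{K\lambda}\Big)\ \ge\ \max_{t_i\ge0,\ \sum_it_i=T}\ \sum_{i=1}^N\log\Big(1+\frac{t_i}{\lambda_i}\Big). \tag{2}$$

## 3 Related work

Assumption (1) is a kernel norm bound. Kernel bandit algorithms attain regret $\sqrt{T\gamma_T}$ up to logarithms of $T$ and $N$, where $\gamma_T$ is the maximum information gain (Valko et al., 2013; Camilleri et al., 2021). Ma and Scarlett (2026) prove a lower bound of order $\sqrt{T\gamma_T/\log T}$ for general kernels, and close the logarithmic gap for some kernels on a cube. Zhang et al. (2026) and Iwazaki (2026) extend the upper bound, again with logarithmic factors, to adversarial rewards that satisfy the norm bound in each round. For (1), our gain over these results lies in the logarithms and the weaker assumptions. For nonquadratic penalties it can be polynomial.

The quantity $\kappa$ is not new. Its reciprocal is the generalized maximin volume of Hanneke and Wang (2025), who build on Hanneke and Yang (2023), and it is the fractional covering number of Chen et al. (2024). It characterizes learnability, and after convexification it does so for adversarial rewards too (Hanneke and Wang, 2026). It does not determine rates for general classes: Hanneke and Wang (2025) exhibit sample complexities ranging from about $\log\kappa$ to about $\kappa$. We show that it determines the regret for smoothness classes.

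Playing on a net is standard for Lipschitz bandits (Kleinberg et al., 2008). Playing on a random sample is standard when many arms are good (Zhu and Nowak, 2020; Hanneke and Wang, 2025). On a cube, Singh (2021) shows that Besov classes have the bandit rates of the Hölder classes in which they embed. Theorem 5 is a counterpart for first-order penalties on arbitrary graphs.

**Techniques.** Our algorithm is a version of INF (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). It treats arms unequally, as in Lattimore (2015), and combines truncation (Bubeck et al., 2013) with an optimistic bonus (Auer et al., 2002). Zhao et al. (2025) also use a bonus to offset truncation bias.

The main graph inequality, Lemma 13, plays the role that the identity of Foster (1949) plays for electrical networks. Kalman and Krauthgamer (2021) give a different extension of that identity. Our proof combines region growing (Garg et al., 1996) with the weighted densest-subgraph argument of Komlós and Szemerédi (1996). Alev et al. (2018) use related expansion ideas for effective resistance.

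## 4 Spectral bandits with general penalties

### 4.1 Smooth graph functions

Add a *ground* node $o$ that cannot be played, and set $f(o)=0$. Give each edge $e=uv$ of a graph on $\mathcal V\cup\{o\}$ a nondecreasing penalty $\psi_e:[0,\infty)\to[0,\infty)$ with $\psi_e(0)=0$. Define
$$S(f)=\sum_{e=uv}\psi_e\big(|f(u)-f(v)|\big),\qquad \mathcal F_b=\{f\in[-1,1]^{\mathcal V}:S(f)\le b\}.$$
Assumption (1) is $\mathcal F_1$ with $\psi_{uv}(t)=w_{uv}t^2/C^2$ and $\psi_{vo}(t)=\lambda t^2/C^2$. The $p$-Laplacian penalty is $\psi_e(t)=w_et^p/C^p$, and $p=1$ gives total variation.

**Definition 1.** A class $\mathcal F$ is **contractive** if $\phi\circ f\in\mathcal F$ for every $f\in\mathcal F$ and every 1-Lipschitz $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$.

These maps $\phi$ are the normal contractions of Dirichlet form theory. They do not increase any difference $|f(u)-f(v)|$, so every $\mathcal F_b$ is contractive. Unions of contractive classes are contractive, which covers a graph known only to belong to some family. From now on, $\mathcal F$ is contractive.

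### 4.2 Effective dimension

Let $O_\varepsilon(f)=\{v\in\mathcal V:f(v)\ge\max f-\varepsilon\}$ be the set of $\varepsilon$-optimal nodes.

**Definition 2.** The **effective dimension at scale $\varepsilon$** is the number $\kappa(\varepsilon)\in[1,N]$ given by
$$\frac1{\kappa(\varepsilon)}=\max_\mu\min_{f\in\mathcal F}\mu\big(O_\varepsilon(f)\big),$$
where $\mu$ ranges over distributions on $\mathcal V$. For $s>0$, put
$$\Phi_T(s)=\inf_{\varepsilon>0}\Big\{\varepsilon T+s\sqrt{(\kappa(\varepsilon)-1)T}\Big\}.$$

**Lemma 3.** *If $\kappa(\varepsilon)<2$, then $\max f-\min f\le2\varepsilon$ for all $f\in\mathcal F$.*

*Proof.* Since $-f\in\mathcal F$, an optimal $\mu$ gives mass above $1/2$ to both $O_\varepsilon(f)$ and $O_\varepsilon(-f)$. These sets therefore intersect. ∎

#### 4.2.1 Comparison with the spectral definition

The next result bounds $\kappa$ in terms of $d$. It holds even when the penalty on large differences is capped.

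**Proposition 4.** *Let $\varepsilon_0=C\sqrt{2\gamma/T}$. One can construct a set of at most $\lceil\gamma\rceil$ nodes that meets $O_{2\varepsilon_0}(f)$ for every $f$ satisfying*
$$\sum_{uv}w_{uv}\min\{|f(u)-f(v)|,3\varepsilon_0\}^2+\lambda\sum_v\min\{|f(v)|,3\varepsilon_0\}^2\le C^2, \tag{3}$$
*where the first sum is over the edges within $\mathcal V$. In particular, $\kappa(2\varepsilon_0)\le\lceil\gamma\rceil$ for this class and for its subclass (1).*

#### 4.2.2 Computing the effective dimension

For many penalties, $\kappa$ can be read off from pairwise distances. Define
$$\rho(u,v)=\sup_{f\in\mathcal F}|f(u)-f(v)|.$$
Let $M(\varepsilon)$ be the largest size of an *$\varepsilon$-packing*, a subset of $\mathcal V$ whose pairwise distances exceed $\varepsilon$. Let $\Psi_T$ be $\Phi_T$ with $M$ in place of $\kappa$. An inclusion-maximal $\varepsilon$-packing meets every $O_\varepsilon(f)$. Hence
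$$\kappa(\varepsilon)\le M(\varepsilon)\qquad\text{and}\qquad\Phi_T\le\Psi_T .$$

The converse is harder. Each pair in a packing is separated by its own smooth function, whereas a lower bound on $\kappa$ needs smooth functions that isolate one node from all the others at once.

**Theorem 5.** *Let $\mathcal F=\mathcal F_1$ and $p\ge1$. Suppose that $\psi_e(st)\le s^p\psi_e(t)$ for all $e$, $t\ge0$, and $s\ge1$.*

*(i) Let $b=2^{20p}$, and let $\kappa^{(b)}$ and $\Phi_T^{(b)}$ refer to $\mathcal F_b$. Then for all $\varepsilon>0$,*
$$M(4\varepsilon)\le4\kappa^{(b)}(\varepsilon)\qquad\text{and}\qquad\Phi_T\le\Psi_T\le4\Phi^{(b)}_T .$$

*(ii) Suppose also that $\psi_e(st)\le s^q\psi_e(t)$ for $s\in[0,1]$, where $0<q\le p$. Let $A=2^{22p/q}$. Then for all $\varepsilon>0$,*
$$M(A\varepsilon)\le4\kappa(\varepsilon)\qquad\text{and}\qquad\Phi_T\le\Psi_T\le A\Phi_T .$$

For the $p$-Laplacian penalty we have $q=p$, so $A$ depends on neither the graph nor $p$. The Huber penalty has $p=2$ and $q=1$. We have not optimized the constants.

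For any convex $\mathcal F$, there is also a direct method. Maximize the concave function
$$\mu\mapsto\inf_{f\in\mathcal F}\sum_v\mu(v)\Big(1-\frac{\max f-f(v)}\varepsilon\Big)_+ .$$
Once the maximizing node of $f$ is fixed, the infimum is a convex program. The sum lies between $\frac12\mu(O_{\varepsilon/2}(f))$ and $\mu(O_\varepsilon(f))$. The resulting $\mu$ therefore gives every $O_\varepsilon(f)$ mass at least $1/(2\kappa(\varepsilon/2))$.

### 4.3 Lower bound

The following bound holds for each given class, and so for each given graph and penalty.

**Theorem 6.** *Let $\mathcal F$ be contractive and $T\ge1$.*

*(i) For $R>0$, every learner has $\mathbb E[R_T]\ge\Phi_T(R)/36$ on some stationary problem with $\mathcal N(0,R^2)$ noise.*

*(ii) For every $R\ge0$, $\mathrm{Reg}_T(\mathcal F)\ge\Phi_T(\sigma)/330$.*

*Proof.* (i) Assume $\Phi_T(R)>0$, and set
$$\varepsilon=\frac{\Phi_T(R)}{2T},\qquad\kappa=\kappa(\varepsilon),\qquad\Delta=\frac\varepsilon3 .$$
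The definition of $\Phi_T$ gives $R\sqrt{(\kappa-1)T}\ge\varepsilon T$. Thus $\kappa>1$ and $\Delta\le\frac R3\sqrt{\kappa/T}$. It suffices to force regret $\Delta T/6$. We write $\mathbb E_h$ for expectation when the mean reward is $h$.

*Case $\kappa\ge4$.* There are finitely many sets $O_\varepsilon(f)$. The minimax theorem therefore gives a finitely supported distribution $\nu$ on $\mathcal F$ with
$$\nu\{f:v\in O_\varepsilon(f)\}\le1/\kappa\qquad\text{for every }v. \tag{4}$$
We flatten each $f$ away from its best nodes. With $f^*=\max f$, define
$$
(h_f,c_f)=\begin{cases}\big((\Delta-|f-f^*|)_+,\ 0\big)&\text{if }|f^*|\ge\Delta,\\[2pt] \big(-\min\{\Delta,(-\Delta-f)_+\},\ -\Delta\big)&\text{if }|f^*|<\Delta.\end{cases}
$$
In both cases $h_f$ is a normal contraction of $f$, so $h_f\in\mathcal F$. It takes values in $[c_f,c_f+\Delta]$, attains $c_f+\Delta$, and equals $c_f$ outside $O_\varepsilon(f)$. In the second case, the last property holds because $f<f^*-3\Delta<-2\Delta$ there.

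Let $X_f$ be the fraction of rounds spent in $O_\varepsilon(f)$. Let $x_f=\mathbb E_{c_f}[X_f]$ be its mean under the constant reward $c_f$. Only two constants occur, so (4) gives $\mathbb E_\nu[x_f]\le2/\kappa$.

We now change measure as in Auer et al. (2002). The divergence $\mathrm{KL}(\mathbb P_{c_f}\|\mathbb P_{h_f})$ between the laws of the history is at most $Tx_f\Delta^2/(2R^2)$. By Pinsker's and Jensen's inequalities,
$$\mathbb E_\nu\,\mathbb E_{h_f}[X_f]\le\frac2\kappa+\frac\Delta{2R}\sqrt{\frac{2T}\kappa}\le\frac12+\frac{\sqrt2}6<\frac34 .$$
Each round outside $O_\varepsilon(f)$ costs $\Delta$, so some $h_f$ forces regret at least $\Delta T/4$.

*Case $1<\kappa<4$.* As Ma and Scarlett (2026) do in small dimension, we use two opposite functions. Since $\kappa>1$, there are $f\in\mathcal F$ and nodes $u,v$ with $|f(u)-f(v)|>3\Delta$. Name them so that $|f(u)|\ge\Delta$, and put $h=(\Delta-|f-f(u)|)_+$. Then $\pm h\in\mathcal F$, $\max h=\Delta$, and $\min h=0$.

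Let $X=\sum_th(a_t)\in[0,\Delta T]$. The expected regrets under $h$ and $-h$ sum to $\Delta T-\mathbb E_h[X]+\mathbb E_{-h}[X]$. By Pinsker's inequality, the two laws are within total variation distance $\Delta\sqrt T/R\le2/3$. So the sum is at least $\Delta T/3$, and one of the two regrets is at least $\Delta T/6$.

(ii) We have $\Phi_T(\sigma)\le\sqrt2\,\Phi_T(\max\{1,R\})$, so (i) settles the case $R\ge1$. It also settles $T=1$, where the feedback is irrelevant.

Otherwise, let $T'=\lfloor T/2\rfloor\ge T/3$. We use clipped Gaussian rewards, following Gerchinovitz and Lattimore (2016). Let $\mathrm{cl}$ be the projection onto $[-1,1]$, and let $z_1,\dots,z_{T'}$ be independent standard Gaussians. For $h\in\mathcal F$ and $t\le T'$, set
$$f_t=\mathrm{cl}(h+z_t),\qquad f_{T'+t}\equiv-\mathrm{cl}(z_t).$$
Set $f_T\equiv0$ if $T$ is odd, and use no further noise. Then $\bar f$ is a nondecreasing normal contraction of $h$, so $\bar f\in\mathcal F$.

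The rounds after $T'$ contribute no regret. The first $T'$ rounds can be simulated in the stationary problem with mean $h$ and unit Gaussian noise. On $[-1,1]$, the derivative of $x\mapsto\mathbb E[\mathrm{cl}(x+z_1)]$ is at least $\mathbb P(0<z_1<2)>0.47$. Since $a_t$ is independent of $z_t$, part (i) gives an $h$ with
$$\mathbb E[R_T]\ge\frac{0.47\,\Phi_{T'}(1)}{36}\ge\frac{0.47\,\Phi_T(\sigma)}{108\sqrt2}\ge\frac{\Phi_T(\sigma)}{330}.$$
Some fixed realization of $(z_t)$ achieves at least this value. ∎

## 5 Algorithms

Both of our algorithms choose a list of candidate nodes and run the following procedure on it. For probability vectors $y,x$ with $x$ positive, let
$$D(y,x)=\sum_i\frac{(\sqrt{y_i}-\sqrt{x_i})^2}{\eta_i\sqrt{x_i}} .$$

> **Algorithm 1: weighted INF**
>
> **Input:** nodes $v_1,\dots,v_n$, possibly repeated; rates $\eta_i\in(0,1/2]$; a positive probability vector $\pi$.
>
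> **Initialization:** $x_1=\pi$.
>
> **Run:** for $t=1,\dots,T$:
>
> 1. Draw $i_t\sim x_t$, play $a_t=v_{i_t}$, and observe $r_t$.
> 2. For each $i$, set $\theta_{t,i}=4\eta_i(\sqrt{x_{t,i}}+\sqrt{\pi_i})$ and $y_{t,i}=r_t\mathbf 1\{i_t=i\}/x_{t,i}$.
> 3. If $x_{t,i}<\sigma\theta_{t,i}$, call $i$ *rare*, and set $\tilde y_{t,i}=0$ and $g_{t,i}=1$.
> 4. Otherwise, set $\tilde y_{t,i}=y_{t,i}\mathbf 1\{|y_{t,i}|\le1/\theta_{t,i}\}$ and $g_{t,i}=\tilde y_{t,i}+\sigma^2\theta_{t,i}/x_{t,i}$.
> 5. Let $x_{t+1}$ maximize $\langle g_t,x\rangle-D(x,x_t)$ over probability vectors $x$.

### 5.1 SampledINF

A sample of about $\kappa$ nodes may miss all good nodes with constant probability. A sample of $\kappa\log T$ nodes is safe, but treating its nodes equally costs a factor $\sqrt{\log T}$ in the bound. We draw the larger sample and favor its first nodes.

SampledINF takes a distribution $\mu$ and an integer $m\ge1$. It draws $J=1+\lfloor\log T\rfloor$ blocks of $m$ independent nodes from $\mu$. It then runs Algorithm 1 with
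$$\eta_i=\frac1{2k\sigma\sqrt T},\qquad\pi_i\propto k^{-6}\qquad\text{for }i\text{ in block }k.$$

**Theorem 7.** *For every reward sequence and every $\varepsilon$ with $\mu(O_\varepsilon(\bar f))\ge1/m$, SampledINF satisfies*
$$\mathbb E[R_T]\le\varepsilon T+112\,\sigma\sqrt{mT}.$$

Together with the lower bound, this yields our main result.

**Theorem 8.** *For every contractive class $\mathcal F$, every $T\ge1$, and every $R\ge0$,*
$$\frac1{330}\,\Phi_T(\sigma)\ \le\ \mathrm{Reg}_T(\mathcal F)\ \le\ 200\,\Phi_T(\sigma).$$
*For $R\ge1$, the same bounds hold for the minimax regret of the stationary Gaussian problem.*

*Remark.* For stationary problems with $0<R<1$, Theorem 6(i) and the upper bound differ by a factor $O(1/R)$. So they match at any fixed noise level, but we do not claim a tight stationary bound as $R\to0$.

### 5.2 NetINF

Sometimes a fixed set of $n$ nodes is known to contain a good node. Examples are a maximal packing and the set of Proposition 4. NetINF runs Algorithm 1 on such a set with uniform $\pi$ and
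$$\eta_i=\min\Big\{\frac12,\ \frac1{4\sigma}\sqrt{\frac{\log(e/\delta)}T}\Big\}.$$

**Theorem 9.** *If the set meets $O_\varepsilon(\bar f)$, then with probability at least $1-\delta$,*
$$R_T\le\varepsilon T+24\,\sigma\sqrt{nT\log(e/\delta)} .$$

**Corollary 10.** *Suppose that $\bar f$ satisfies (1), or only (3). With probability at least $1-\delta$, NetINF on the set of Proposition 4 satisfies*
$$R_T\le\Big(3C+34\,\sigma\sqrt{\log(e/\delta)}\Big)\sqrt{dT\log\Big(1+\frac T{K\lambda}\Big)} .$$

*Remark.* For fixed $C$, $R$, and $\delta$, this is $O(\sqrt{\gamma T})$. The strongest bound of Kocák et al., for SpectralEliminator, is $O\big(\sqrt{\gamma T\log T\,\log(N\log T)}\big)$. That bound assumes (1), stationarity, and sub-Gaussian noise.

### 5.3 Computational cost

The graph is used only to choose the candidates. Step 5 has the form $x_{t+1,i}^{-1/2}=x_{t,i}^{-1/2}-\eta_i(g_{t,i}-c_t)$, where the scalar $c_t$ normalizes $x_{t+1}$. A round therefore needs one scalar root search, with $O(n)$ work per evaluation.

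## 6 Analysis

Sections 6.1 and 6.2 analyze Algorithm 1. Section 6.3 proves the results on the effective dimension. Sections 6.4 and 6.5 derive the regret bounds.

### 6.1 Preliminaries

We write $\mathbb E_t$ for expectation given the candidates and the first $t-1$ rounds. By Cauchy–Schwarz,
$$\sum_i\theta_{t,i}\le8\|\eta\|_2 . \tag{5}$$
Fix a candidate $j$, and define
$$W_t=f_t(v_j)-g_{t,j},\qquad U_t=\sum_ix_{t,i}\big(\tilde y_{t,i}+\theta_{t,i}\tilde y_{t,i}^2\big)-f_t(a_t).$$

**Lemma 11.** *On every sample path,*
$$\sum_t\big(f_t(v_j)-f_t(a_t)\big)\le\sum_i\frac{\sqrt{\pi_i}}{\eta_i}+\frac1{\eta_j\sqrt{\pi_j}}+16\sigma^2T\|\eta\|_2+\sum_t(U_t+W_t).$$

*Proof.* The function $D$ is the Bregman divergence of $-\sum_i2\sqrt{x_i}/\eta_i$. This regularizer has infinite slope at zero, so all iterates are positive. The optimality condition in step 5 gives
$$\langle g_t,e_j-x_t\rangle=D(e_j,x_t)-D(e_j,x_{t+1})+\big[\langle g_t,x_{t+1}-x_t\rangle-D(x_{t+1},x_t)\big].$$

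Consider one coordinate, drop its indices, and put $z=\eta\sqrt x\,g$. For a rare coordinate, $z\le\eta\le1/2$. For any other coordinate, $\sigma^2\theta^2/x\le x\le1$. Then $\theta|g|\le2$, and again $z\le1/2$.

Write the new value of the coordinate as $x(1+s)^2$. Its contribution to the bracket is
$$\frac{\sqrt x}\eta\big(2zs-(1-z)s^2\big)\le\frac{2\sqrt x\,z^2}\eta\le\frac12\theta xg^2 .$$

Next, for every coordinate,
$$xg+\tfrac12\theta xg^2\le x(\tilde y+\theta\tilde y^2)+2\sigma^2\theta .$$
For a rare coordinate, the left side is at most $\sigma\theta+\theta/2$. For the others, use $g^2\le2\tilde y^2+2\sigma^4\theta^2/x^2$ and $\sigma^2\theta^2/x\le1$.

Summing over coordinates and using (5),
$$g_{t,j}-f_t(a_t)\le D(e_j,x_t)-D(e_j,x_{t+1})+U_t+16\sigma^2\|\eta\|_2 .$$
Add $W_t$ and sum over $t$. The first two terms in the statement bound $D(e_j,\pi)$. ∎

### 6.2 Reward estimates

**Lemma 12.** *Let $\beta=4\eta_j\sqrt{\pi_j}$. Then $\mathbb E_t[W_t]\le0$ and $\mathbb E_t[e^{\beta W_t}]\le1$. Moreover,*
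$$\mathbb E_t[U_t]\le16\sigma^2\|\eta\|_2,\qquad\mathbb E_t[U_t^2]\le9\sigma^2,\qquad|U_t|\le1/\min_i\eta_i .$$

*Proof.* For each coordinate $i$, we have $\mathbb E_t[y]=f_t(v_i)$ and $\mathbb E_t[y^2]\le\sigma^2/x$.

If $j$ is rare, then $W_t\le0$. Otherwise, use the inequality $\exp(-u\mathbf 1\{|u|\le1\})\le1-u+u^2$, valid for all real $u$. With $u=\theta y$, it gives
$$\mathbb E_t[e^{-\theta\tilde y}]\le\exp\big(-\theta f_t(v_j)+\theta^2\sigma^2/x\big).$$
This says that $\mathbb E_t[e^{\theta W_t}]\le1$. Since $\beta\le\theta$, Jensen's inequality gives both claims about $W_t$.

Now write $\mathbb E_t[f_t(a_t)]=\sum_ix_{t,i}f_t(v_i)$. A rare coordinate contributes at most $x\le\sigma^2\theta$ to $\mathbb E_t[U_t]$. For any other coordinate, $|\tilde y-y|\le\theta y^2$, so its contribution is at most $2\sigma^2\theta$. Apply (5).

Finally, only the coordinate $i_t$ can have $\tilde y\ne0$, and for it $|x\tilde y|\le\min\{|r_t|,1/(4\eta)\}$. Since $\theta|\tilde y|\le1$,
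$$|U_t|\le1+2\min\{|r_t|,1/(4\eta_{i_t})\}.$$
The last two claims follow from $\mathbb E_t[r_t^2]\le\sigma^2$ and $\eta_i\le1/2$. ∎

### 6.3 Effective dimension

The key to Theorem 5 is that separating all pairs of a set costs an amount linear in its size, although the number of pairs is quadratic.

A *length function* assigns a number $\ell_e\ge0$ to each edge. Its *cost* is $\sum_e\psi_e(\ell_e)$. For a fixed $\varepsilon>0$, it *separates* two nodes if their shortest-path distance $\mathrm{dist}_\ell$ is at least $\varepsilon$. Paths may pass through the ground node.

**Lemma 13.** *Assume the growth condition $\psi_e(st)\le s^p\psi_e(t)$ for $s\ge1$. For every nonempty $\varepsilon$-packing $P$ of $\mathcal F_1$, some length function of cost at most $2^{18p}|P|$ separates all pairs in $P$.*

*Proof.* For $X\subseteq P$, let $F(X)$ be the infimum of the cost of separating all pairs in $X$. We use two facts.

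- The pointwise maximum of several length functions costs at most the sum of their costs. It separates every pair that one of them separates.
- A single pair $u,v\in P$ can be separated at cost at most $1$. Take $f\in\mathcal F_1$ with $|f(u)-f(v)|>\varepsilon$, and use its absolute edge differences as lengths.

In particular, all pairs in $X$ can be separated at cost at most $|X|^2/2$.

*Step 1: a critical subset.* Let $B=\lceil2^p\rceil$, so that $2^p\le B\le3^p$. For $x\ge1$, define
$$\varphi(x)=B^{-2/(1+\log_Bx)} .$$
This function is increasing and takes values in $[B^{-2},1)$. Choose a nonempty $X\subseteq P$ maximizing $F(X)/(|X|\varphi(|X|))$, and put $\omega=F(X)/|X|$. Then
$$F(Y)\le\omega|Y|\,\frac{\varphi(|Y|)}{\varphi(|X|)}\qquad\text{for all nonempty }Y\subseteq P. \tag{6}$$
In particular, $F(P)\le9^p\omega|P|$. Since $9\cdot16480<2^{18}$, it suffices to prove $\omega^{1/p}\le16480$. If $|X|\le B$, then $\omega\le3^p$. So assume $|X|>B$ and $\omega>0$.

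*Step 2: a small ball.* Choose $B$ nodes of $X$ and a length function $\ell$ of cost at most $B^2/2$ that separates all their pairs. The open balls of radius $\varepsilon/2$ around them are disjoint. One of these balls, centered at $u$, therefore contains at most $|X|/B$ nodes of $X$. For $0\le r<1/2$, let
$$Y_r=\{v\in X:\mathrm{dist}_\ell(u,v)\le r\varepsilon\},\qquad\text{so that}\qquad1\le|Y_r|\le|X|/B .$$

Let $\tau>0$ and $r+\tau<1/2$. By the growth condition, $\ell/\tau$ costs at most $B^2\tau^{-p}/2$. It separates each node of $Y_r$ from each node of $X\setminus Y_{r+\tau}$. Every other pair in $X$ lies within $X\setminus Y_r$ or within $Y_{r+\tau}$. Hence
$$F(X)\le F(X\setminus Y_r)+F(Y_{r+\tau})+B^2\tau^{-p}/2 .$$
By (6), $F(X\setminus Y_r)\le\omega(|X|-|Y_r|)$. Applying (6) also to $Y_{r+\tau}$ gives
$$\omega\Big(|Y_r|-|Y_{r+\tau}|\,\frac{\varphi(|Y_{r+\tau}|)}{\varphi(|X|)}\Big)\le\frac{B^2}{2\tau^p}. \tag{7}$$

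*Step 3: the ball grows quickly.* Say that $r<1/2$ has *level* $j\ge0$ if $B^j\le|Y_r|<B^{j+1}$. Put
$$k_j=(j+2)(j+3),\qquad\tau_j=10\,k_j2^{-j}\omega^{-1/p}.$$
We claim that if $r$ and $r+\tau_j$ both have level $j$, then
$$|Y_{r+\tau_j}|>B^{1/k_j}|Y_r| . \tag{8}$$

Let $y=|Y_{r+\tau_j}|$ and $l=\log_By<j+1$. Since $|X|\ge By$,
$$\frac{\varphi(y)}{\varphi(|X|)}\le\frac{\varphi(y)}{\varphi(By)}=B^{-2/((l+1)(l+2))}\le B^{-2/k_j}.$$
If (8) fails, the left side of (7) is at least
$$\omega B^j\big(1-B^{-1/k_j}\big)\ge\frac{\omega B^j}{2k_j},$$
where we used $1-2^{-x}\ge x/2$ on $[0,1]$. Then (7) gives
$$\tau_j\le\big(k_jB^{2}B^{-j}/\omega\big)^{1/p}\le9\,k_j2^{-j}\omega^{-1/p},$$
which contradicts the definition of $\tau_j$.

*Step 4: summing the radii.* Start at $r=0$. While $r<1/2$, increase $r$ by $\tau_j$, where $j$ is its current level. Levels never decrease. By (8), at most $k_j$ steps start at level $j$, since otherwise the ball would grow by a factor above $B$ within that level. There are finitely many levels, so the process ends. Therefore
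$$\frac12\le\sum_{j\ge0}k_j\tau_j=10\,\omega^{-1/p}\sum_{j\ge0}\frac{(j+2)^2(j+3)^2}{2^j}=8240\,\omega^{-1/p}. \qquad∎$$

*Proof of Theorem 5.* Let $P$ be an $\varepsilon$-packing of size $n=M(\varepsilon)$. The bounds on $M$ are trivial if $n=1$, so assume $n\ge2$. Then $\varepsilon<2$. Take $\ell$ from Lemma 13, and define
$$h_u=\big(\varepsilon/2-\mathrm{dist}_\ell(u,\cdot)\big)_+,\qquad u\in P.$$
These functions take values in $[0,1]$ and have disjoint supports in $\mathcal V\cup\{o\}$.

Across an edge $e$, at most two of them change, each by at most $\ell_e$. Their penalties therefore sum to at most $2\cdot2^{18p}n$. So at least half of them have penalty at most $4\cdot2^{18p}\le b$. At most one is nonzero at $o$. This leaves at least $n/2-1$ members of $\mathcal F_b$ with disjoint sets $O_{\varepsilon/4}(h_u)$. Thus $\kappa^{(b)}(\varepsilon/4)\ge n/2-1$, and
$$M(\varepsilon)\le2\kappa^{(b)}(\varepsilon/4)+2\le4\kappa^{(b)}(\varepsilon/4).$$

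Under the extra condition in (ii), multiplying these functions by $b^{-1/q}$ puts them in $\mathcal F_1$. The same argument gives $M(\varepsilon)\le4\kappa(b^{-1/q}\varepsilon/4)\le4\kappa(\varepsilon/A)$.

It remains to compare $\Psi_T$ with $\Phi_T$. If $\kappa(\varepsilon)\ge2$, then $M(A\varepsilon)-1\le7(\kappa(\varepsilon)-1)$. If $\kappa(\varepsilon)<2$, then $M(A\varepsilon)=1$ by Lemma 3. Hence $\Psi_T\le A\Phi_T$. Replacing $A$ by $4$ and $\kappa$ by $\kappa^{(b)}$ proves the comparison in (i). ∎

*Proof of Proposition 4.* Put $V_0=\mathcal L+\lambda I$, $\|h\|^2=h^{\mathsf T}V_0h$, and $n=\lceil\gamma\rceil$. We select nodes by largest width, as SpectralEliminator does. For $i=1,\dots,n$, let $u_i$ attain $s_i=\max_v(V_{i-1}^{-1})_{vv}$, and set $V_i=V_{i-1}+\frac Tne_{u_i}e_{u_i}^{\mathsf T}$.

The matrix $V_n-V_0$ is positive semidefinite with trace $T$. Hadamard's inequality in the eigenbasis of $V_0$, together with (2), gives
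$$\sum_{i=1}^n\log\Big(1+\frac{Ts_i}n\Big)=\log\frac{\det V_n}{\det V_0}\le\gamma .$$
The $s_i$ are nonincreasing and $\gamma\le n$, so $s_n\le\frac nT(e^{\gamma/n}-1)\le2\gamma/T$. Let $Z=\{u_1,\dots,u_{n-1}\}$. If $h$ vanishes on $Z$ and $\|h\|\le C$, then for every $v$,
$$h(v)^2\le s_n\,h^{\mathsf T}V_{n-1}h=s_n\|h\|^2\le\varepsilon_0^2 . \tag{9}$$

Let $\chi$ be the function of least norm that equals $1$ on $Z$. In the inner product given by $V_0$, it is orthogonal to all functions vanishing on $Z$. Let $v_0$ minimize $\chi$. We show that $Z\cup\{v_0\}$ is the required set.

Given $f$ satisfying (3), let $a$ be its maximum on $Z\cup\{v_0\}$. Let $\Pi$ be the projection onto $[a,a+3\varepsilon_0]$, and put $g=\Pi(f)-\Pi(0)$. By (3), $\|g\|\le C$. On $Z\cup\{v_0\}$, the function $g$ equals $c=a-\Pi(0)\le0$.

Thus $g-c\chi$ vanishes on $Z$, and its norm is at most $C$ by orthogonality. By (9), every $v$ satisfies
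$$g(v)\le c\chi(v)+\varepsilon_0\le c\chi(v_0)+\varepsilon_0\le g(v_0)+2\varepsilon_0 .$$
So $\Pi(f(v))\le a+2\varepsilon_0$, which implies $f(v)\le a+2\varepsilon_0$. ∎

### 6.4 Regret bound of SampledINF

*Proof of Theorem 7.* Condition on the candidates, and let $j$ be in block $k$. Using $\sum_kk^{-2}<1.65$ and $1\le\sum_{k\le J}k^{-6}<1.02$, we obtain
$$\sum_i\frac{\sqrt{\pi_i}}{\eta_i}\le3.3\,\sigma\sqrt{mT},\qquad\frac1{\eta_j\sqrt{\pi_j}}\le2.02\,k^4\sigma\sqrt{mT},\qquad32\sigma^2T\|\eta\|_2\le21\,\sigma\sqrt{mT}.$$
By Lemmas 11 and 12, the expected regret against $v_j$ is at most $(25+2.02k^4)\sigma\sqrt{mT}$.

Each block misses $O_\varepsilon(\bar f)$ with probability at most $e^{-1}$, independently. Extend the sample to infinitely many blocks, and let $k_*$ be the first block that meets this set. Comparison with a geometric variable gives
$$\mathbb E[k_*^4]\le\frac{1+11e^{-1}+11e^{-2}+e^{-3}}{(1-e^{-1})^4}<42,\qquad\mathbb P(k_*>J)\le e^{-J}\le\frac1T .$$
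When $k_*\le J$, compare with an $\varepsilon$-optimal candidate in block $k_*$. Otherwise, use $R_T\le2T$. Altogether,
$$\mathbb E[R_T]\le\varepsilon T+110\,\sigma\sqrt{mT}+2\le\varepsilon T+112\,\sigma\sqrt{mT}. \qquad∎$$

*Proof of Theorem 8.* The lower bounds follow from Theorem 6. For the upper bound, fix $\varepsilon>0$.

If $\kappa(\varepsilon)<2$, playing any fixed node has regret at most $2\varepsilon T$ by Lemma 3. Otherwise, run SampledINF with the optimal $\mu$ of Definition 2 and $m=\lceil\kappa(\varepsilon)\rceil\le3(\kappa(\varepsilon)-1)$. Since $112\sqrt3<200$, the expected regret is at most $\varepsilon T+200\,\sigma\sqrt{(\kappa(\varepsilon)-1)T}$. Take the infimum over $\varepsilon$. ∎

### 6.5 Regret bound of NetINF

*Proof of Theorem 9.* Put $\iota=\log(e/\delta)$. If $\iota>T$, the bound exceeds $2T$ and there is nothing to prove. Otherwise, all rates equal $\eta_0=\sqrt{\iota/T}/(4\sigma)$. Let $v_j\in O_\varepsilon(\bar f)$.

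Lemma 12 and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give
$$\mathbb E_t[e^{\eta_0U_t}]\le\exp\big((16\sqrt n+9)\sigma^2\eta_0^2\big).$$
Apply Markov's inequality to the exponential supermartingales of $U_t$ and $W_t$. With probability at least $1-2e^{-\iota}\ge1-\delta$,
$$\sum_tU_t\le(16\sqrt n+9)\sigma^2\eta_0T+\frac\iota{\eta_0},\qquad\sum_tW_t\le\frac{\iota\sqrt n}{4\eta_0}.$$
On this event, Lemma 11 bounds the regret against $v_j$ by
$$\sqrt n\Big(\frac{3.25\,\iota}{\eta_0}+41\sigma^2\eta_0T\Big)\le24\,\sigma\sqrt{nT\iota}. \qquad∎$$

*Proof of Corollary 10.* We have $2\varepsilon_0T\le3C\sqrt{\gamma T}$. If $\gamma\le1$, there is one candidate, and this already bounds the regret. Otherwise $n\le2\gamma$, and Theorem 9 applies with $24\sqrt2<34$. ∎

## 7 Examples

In these examples the ground node is isolated and $R$ is a fixed constant.

### 7.1 Power penalties

For $\psi_e(t)=w_et^p/C^p$, the distance is
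$$\rho(u,v)=\min\{2,\ C\,\mathrm{cap}_p(u,v)^{-1/p}\},\qquad\mathrm{cap}_p(u,v)=\min_{f(u)-f(v)=1}\sum_{xy}w_{xy}|f(x)-f(y)|^p .$$
The capacity is the minimum cut for $p=1$ and the effective conductance for $p=2$. By Theorems 5 and 8, these pairwise capacities determine the minimax regret of every graph up to a universal constant.

Consider a path with $N\ge T\ge2$ nodes and the constraint $N^{p-1}\sum_i|f(i+1)-f(i)|^p\le1$, where $p>1$. Hölder's inequality gives $\rho(u,v)=(|u-v|/N)^{1-1/p}$. Hence $M(\varepsilon)\asymp\min\{N,\varepsilon^{-p/(p-1)}\}$ for $\varepsilon\le1$, and
$$\mathrm{Reg}_T\asymp T^{(2p-1)/(3p-2)} .$$
This agrees with the continuum exponent of Singh (2021).

A quadratic ball $N\sum_i|f(i+1)-f(i)|^2\le C^2$ containing this class needs $C^2\gtrsim\max\{1,N^{2/p-1}\}$, as a linear function and a single jump show. The minimax regret of that ball is of order $\min\{T,C^{1/2}T^{3/4}\}$. For $p=4$, the true rate is $T^{7/10}$ and the ball gives $T^{3/4}$. For $p=3/2$, the true rate is $T^{4/5}$, while the ball gives linear regret for large $N$.

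### 7.2 Wrong edges

Let $\mathcal W(k,C)$ contain the functions whose quadratic penalty is at most $C^2$ after deleting some set of at most $k\ge1$ edges. The learner does not know this set. The class is contractive, so Theorem 8 gives its minimax regret. Its distance is
$$\rho(u,v)=\min\Big\{2,\ C\max_{|E'|\le k}\sqrt{\mathrm{res}_{G-E'}(u,v)}\Big\},$$
where $\mathrm{res}_{G-E'}$ is effective resistance after deleting $E'$.

With $\psi_e(t)=\frac12\min\{w_et^2/C^2,1/k\}$, we have $\mathcal W(k,C)\subseteq\mathcal F_1$ and $\mathcal F_b\subseteq\mathcal W(2bk,\sqrt{2b}\,C)$. By Theorem 5(i), the packing formula for this distance is tight up to universal factors in the regret, in $k$, and in $C$.

### 7.3 Hidden graphs

Suppose that a transitive group of permutations of the nodes preserves $\mathcal F$. This holds for a torus or a hypercube with equal edge penalties. The map $\mu\mapsto\min_f\mu(O_\varepsilon(f))$ is concave and invariant, so the uniform distribution is optimal.

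The union of all relabelings of $\mathcal F$ therefore has the same $\kappa$. By Theorem 8, hiding which nodes are adjacent changes the minimax regret by at most a universal factor. SampledINF needs only the number $m$ from the graph.

### 7.4 Where packing numbers fail

The enlarged budget in Theorem 5(i) is needed. On a path with $\psi_e(t)=\mathbf 1\{t>0\}$, a function in $\mathcal F_1$ has at most one jump. One of the two endpoints is then optimal, so $\kappa\le2$. Yet $M(\varepsilon)=N$ for all $\varepsilon<2$.

The growth condition is needed even for convex penalties. Fix $b\ge1$ and an integer $L\ge2b$. Take an $L^2$-regular graph of girth greater than $2L$ (Erdős and Sachs, 1963), with $\psi_e(t)=(t-1/L)_+$.

Two distinct nodes $u,v$ are joined by at most one path with fewer than $L$ edges. Delete an edge of that path if it exists, and let $f=\min\{1,\mathrm{dist}(u,\cdot)/L\}$ in the remaining graph. Then $f\in\mathcal F_1$ and $f(v)-f(u)=1$. So $M(\varepsilon)=N$ for $\varepsilon<1$.

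On the other hand, for $f\in\mathcal F_b$, at most $bL\le L^2/2$ neighbors of a maximizer fail to be $(2/L)$-optimal. Uniform sampling gives $\kappa^{(b)}(2/L)\le2N/L^2$. At $T=N$, we obtain $\Psi_T(1)\ge T/2$ and $\Phi_T^{(b)}(1)\le4T/L$. The ratio is unbounded as $L$ grows.

## 8 Conclusion

The regret guarantee for spectral bandits does not require a quadratic penalty. For every contractive class, a fractional covering number determines the minimax regret up to a universal constant. For power penalties, pairwise capacities determine it as well. Our algorithms are tuned to the class and the horizon, and the reward sequence is fixed in advance. We leave open the corresponding characterization for general penalties against adaptive adversaries, and for stationary rewards with vanishing noise.

## References

- V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan. Graph clustering using effective resistance. *ITCS*, 2018.
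- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- R. Camilleri, K. Jamieson, and J. Katz-Samuels. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117, 2024.
- P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle-Wittenberg*, 1963.
- R. M. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.
- N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 1996.
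- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. *ALT*, 2025. arXiv:2410.09597.
- S. Hanneke and K. Wang. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200, 2026.
- S. Hanneke and L. Yang. Bandit learnability can be undecidable. *COLT*, 2023.
- S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
- L. Kalman and R. Krauthgamer. Flow metrics on graphs. arXiv:2112.06916, 2021.
- R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- T. Kocák, R. Munos, B. Kveton, S. Agrawal, and M. Valko. Spectral bandits. *JMLR*, 21, 2020. arXiv:2604.25272.
- J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combin. Probab. Comput.*, 1996.
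- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- S. Singh. Continuum-armed bandits: A function space perspective. *AISTATS*, 2021.
- M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
- Y.-J. Zhang, H. Qiu, J. Scarlett, and K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.
- C. Zhao, S. Ito, and S. Li. Heavy-tailed linear bandits: Adversarial robustness, best-of-both-worlds, and beyond. Preprint, 2025.
- Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.
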